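# Paid Prioritization with Competition in Business Models: Symmetric Equilibrium and User Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study paid prioritization when content providers (CPs) can redesign their business models. Each of $M$ ex ante identical CPs offers a menu of plans, where a plan is a subscription fee, an ad load and a quality of service. Every user subscribes to exactly $K<M$ CPs and ranks them, paying less attention to lower ranks. The ISP keeps her access fee and default lane unchanged. She posts one convex price list, from which CPs buy fast lanes plan by plan. For independent uniform tastes and any concave nondecreasing ad revenue, we prove that the CPs' game has a symmetric pure equilibrium, and that all such equilibria give users and CPs the same payoffs. We then prove that every user is at least as well off as under net neutrality, whichever list the ISP posts. This comparison extends to i.i.d. tastes with any bounded density on an interval, whenever symmetric pure equilibria exist. It can fail if a CP must buy the lane for all of his users or for none. With uniform tastes, two ranks and ad revenue proportional to ad load and attention, we determine which business models emerge and when CPs lose.

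## I. Introduction

A common compromise in the net neutrality debate lets an Internet service provider (ISP) sell fast lanes as long as she does not slow down other traffic. The case for it is that users lose no option they had before. But the options users face are designed by content providers (CPs). A CP who pays for a fast lane may raise his fee, show more ads, or withdraw a cheap plan.

### A. The Debate over Who Pays

Naghizadeh, Joe-Wong and Chiang [1] analyze this compromise in a market where users multi-purchase and distinguish a primary CP from a secondary one. They find that prioritization without throttling benefits users, and that it hurts rival CPs through advertising rather than subscriptions.

Their analysis holds fees and ad revenue rates fixed. They leave open how CPs would change their business models, for example by offering ad-supported and premium versions with different quality of service (QoS). They also ask whether regulation is then needed to keep users from bearing the cost of the lanes.

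The obstacle is that a menu changes both whom a user subscribes to and how it ranks them. Each CP screens users whose private information includes their taste for all of his rivals. A change of menu can move a user across several ranks at once, so first-order conditions do not establish an equilibrium.

### B. Our Contributions

We consider ex ante identical CPs and users who each hold $K$ subscriptions. The access fee is fixed, no traffic is throttled, and all CPs face the same convex price list. Throughout, *equilibrium* means symmetric equilibrium in pure strategies.

**Equilibrium in unrestricted menus** (Theorem 1). With independent uniform tastes, an equilibrium exists, and the payoffs of users and CPs are unique. This holds for all $M>K$, all decreasing attention weights, and all concave nondecreasing ad revenue functions. The proof represents demand as an isotonic regression of order statistics and establishes three inequalities that rule out every deviation.

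**No user loses** (Theorem 2). Making the ISP's price list flatter weakly raises every user's equilibrium utility. Neutrality is the steepest list, so no list leaves any user worse off than neutrality does. The comparison holds for i.i.d. tastes with any bounded density on an interval, provided the two equilibria exist.

**Business models and CP profits** (Corollaries 1–3). With uniform tastes, two ranks and ad revenue proportional to ad load and attention, the equilibrium is subscription-only, hybrid or free, according to explicit thresholds. CPs can lose from prioritization only in the free regime.

**The form of the contract matters** (Proposition 1). If a CP must prioritize all of his users or none, as in [1], there are markets with an equilibrium in which every user is strictly worse off, although nothing is throttled.

**Paper organization:** Section II discusses earlier work and Section III gives the model. Section IV states the results, Section V discusses their scope, and Section VI illustrates them. Section VII concludes. The proofs are in the appendix.

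## II. Related Work

Early models of prioritization with competing CPs assume that users choose one CP [2], [3]. Choi, Jeon and Kim [4] show that the merit of neutrality depends on the CPs' business model, which they take as a parameter. Gans [5] shows that direct payments between users and CPs can make it irrelevant which side the ISP charges, and Corollary 1 is a result of that kind. Theorem 2 also covers markets in which CPs keep part of the surplus from the lanes, or buy more speed than users would. The harm in Proposition 1 resembles the effect of price coherence in [6]. The policy we arrive at is related to the user-controlled QoS proposed in [7].

Our demand model combines the rank discounts of [1] (see also [8]) with the independent tastes of Perloff and Salop [9]. Menus of fees and ads have been studied under monopoly [10]–[12] and under competition [13], [14]. In [12], allowing ads lowers the utility of premium users, so a new screening instrument need not be harmless. Revenue models with multi-homing users are studied in [15], [16]. Here the plans screen users by a rank that the users choose themselves.

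When each consumer buys from one firm, competitive nonlinear pricing in a symmetric covered market has an efficient equilibrium in two-part tariffs [17], [18]. A two-product duopoly with two-stop shopping is solved in [19]. The non-exclusive models of [20], [21] have one-dimensional types, and even in such settings a solution of the first-order conditions need not be an equilibrium [22]. We know of no earlier existence theorem for menu competition with rank-discounted multi-purchasing.

We borrow the description of a tariff by its increments from Wilson [23]. The pooling of ranks is a form of ironing [24]. We also use standard facts about isotonic regression [25] and supermodularity [26].

## III. Model

### A. The Stakeholders

As in [1], the ISP is "she", a CP is "he" and a user is "it".

*a) Users.* There are $M$ CPs and a unit mass of users. A user has type $x\in[0,1]^M$, where $x_j$ is its distance from the content of $CP_j$. The coordinates are i.i.d. with a bounded density $f$. Each user subscribes to exactly $K$ different CPs, where $1\le K<M$, and ranks them. The attention weights of the ranks are
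$$1=\theta_1>\dots>\theta_K>\theta_{K+1}=0,\qquad w_k:=\theta_k-\theta_{k+1}.$$

*b) CPs.* A *plan* $(S,A,q)$ consists of a fee $S\ge0$, an ad load $A\ge0$ and a delay reduction $q\in[0,\bar q]$. A CP offers any finite nonempty menu of plans. Ad revenue is given by a continuous, concave, nondecreasing function $r:[0,\infty)\to[0,\infty)$ and by rank weights $\delta_1\ge\dots\ge\delta_K\ge0$.

*c) ISP.* The access fee $F$ and the default delay $d_0$ are fixed. The ISP posts a *price list*: a continuous convex function $\pi:[0,\bar q]\to[0,\infty)$ with $\pi(0)=0$ and $\bar q\le d_0$. A CP pays $\pi(q)$ for each subscriber served with delay $d_0-q$. The default lane thus stays free and unthrottled. *Neutrality* is the list with $\bar q=0$.

Convexity of $\pi$ and concavity of $r$ are natural when a CP can split a subscriber's sessions among lanes and among ad loads.

### B. The Utility Functions

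A user who takes plan $(S,A,q)$ from $CP_j$ at rank $k$ obtains
$$\theta_k\,(V-tx_j-d_0+q-A)-S, \tag{1}$$
where $t>0$. Its utility is the sum over its $K$ ranks, minus $F$. From this user $CP_j$ earns the *margin*
$$S+\delta_k r(A)-\pi(q). \tag{2}$$
A user who is indifferent among a CP's plans takes one that the CP prefers.

With $K=2$, constant $r$ and a single plan with $A=0$, these payoffs have the form used in [1]. We replace the Hotelling line of [1] by independent distances.

### C. Market Equilibrium

The ISP posts her list, the CPs simultaneously choose menus, and users choose CPs, ranks and plans. An *equilibrium* for a list is a menu that is a best response when all other CPs offer it. Our results hold for every list, so they apply to the one the ISP selects, whatever her costs.

## IV. Prioritization with Competing Menus

### A. Market Equilibrium with Competing Menus

Call $\alpha=A-q$ the *net nuisance* of a plan. Given a menu, let $T_k$ be the minimum of $S+\theta_k\alpha$ over its plans, and let $\alpha_k$ be the net nuisance of the plan chosen at rank $k$. Set $T_{K+1}=0$ and define the *marginal prices* $m_k=(T_k-T_{k+1})/w_k$. By Lemma 1 in the appendix, the vector $z=(\alpha,m)$ lies in
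$$Z=\{z:\ -\bar q\le\alpha_1\le m_1\le\alpha_2\le\dots\le\alpha_K\le m_K\}. \tag{3}$$
We write $m_0=-\bar q$. For $\alpha\ge-\bar q$, define
$$B_k(\alpha)=\max_{q\in[0,\bar q],\ q\ge-\alpha}\{\delta_kr(\alpha+q)-\pi(q)\},\qquad c_k(\alpha)=\theta_k\alpha-B_k(\alpha). \tag{4}$$
The function $B_k$ is continuous, concave and nondecreasing, so $c_k$ is convex. We set $c_k=+\infty$ below $-\bar q$. The best margin at rank $k$, and the gain from promoting a user to rank $k$ from the next rank, are
$$P_k(z)=\sum_{l\ge k}w_lm_l-c_k(\alpha_k),\qquad I_k(z)=P_k(z)-P_{k+1}(z), \tag{5}$$
with $P_{K+1}=0$.

**Assumption 1.** The density $f$ is uniform on $[0,1]$. We write $\gamma=t/M$.

**Theorem 1.** *Under Assumption 1, the following hold for every price list.*

1. *There is an equilibrium, and it can be taken to have at most $K$ plans.*
2. *A vector $m$ is the vector of marginal prices of an equilibrium if and only if it is part of some $z\in Z$ for which there are $a_k,b_k\ge0$, with $a_1=a_{K+1}=0$, such that for $k=1,\dots,K$,*
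$$a_k-b_k\in\partial c_k(\alpha_k),\qquad a_k(\alpha_k-m_{k-1})=b_k(m_k-\alpha_k)=0, \tag{6}$$
$$I_k(z)=\gamma\,(kw_k+b_k-a_{k+1}). \tag{7}$$
3. *All equilibria have the same marginal prices, user utilities and CP profits.*

*Proof.* See Appendix D.

**Remark 1.** Raising $m_k$ collects more from the users who rank the CP $k$-th or better, and loses $I_k$ on those who demote him. Equation (7) balances these effects. The multipliers are the shadow costs of keeping each rank on its own plan and of keeping fees nonnegative. The substance of the theorem is that these local conditions are sufficient.

If $V>t+d_0+m_K$, the equilibrium survives when users may leave ranks empty. Filling the next rank with any non-deviating CP is then strictly worthwhile.

We say that a list $\pi^1$ is *flatter* than $\pi^0$ if $\bar q^1\ge\bar q^0$ and $\pi^0-\pi^1$ is nondecreasing on $[0,\bar q^0]$. Every list is flatter than neutrality.

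**Theorem 2.** *Let $f$ be any bounded density on $[0,1]$, and let $\pi^1$ be flatter than $\pi^0$. Suppose the two lists have equilibria with marginal prices $m^1$ and $m^0$. Then $m^1_k\le m^0_k$ for all $k$. Every user's utility under $\pi^1$ exceeds its utility under $\pi^0$ by*
$$\sum_{k=1}^K kw_k\,(m_k^0-m_k^1)\ \ge\ 0. \tag{8}$$
*In particular, under Assumption 1, no price list makes any user worse off than neutrality.*

*Proof.* See Appendix E.

### B. Interpretation and Implications

For the three corollaries we take $\delta_k=\theta_k$ and $r(A)=\rho A$. Thus $\rho\ge0$ is the revenue an ad earns per unit of annoyance it causes. Let
$$\sigma(v)=\max_{q\in[0,\bar q]}\{vq-\pi(q)\}.$$

*1) Who pays for the lanes.*

**Corollary 1.** *Let Assumption 1 hold, with $\delta_k=\theta_k$ and $r(A)=A$. There is an equilibrium in which the rank-$k$ plan has ad load $(k-1)\gamma$ and a lane $q_k$ attaining $\sigma(\theta_k)$. Relative to neutrality, the fee of this plan rises by exactly $\pi(q_k)$. Every user gains $\sum_k\sigma(\theta_k)$, and CP profits do not change.*

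**Interpretation:** When ads earn exactly what they cost users, they act as a price per unit of attention. Competition then passes on both the cost and the value of the lanes. The ISP faces the screening problem of [24], as if she sold lanes directly to $K$ types of user.

**Takeaway:** In this benchmark each tier pays for its own lane, and premium tiers get faster lanes.

*2) Business models.*

**Corollary 2.** *Let Assumption 1 hold, with $K=2$, $\delta_k=\theta_k$, $\theta_2=\theta$ and $r(A)=\rho A$. Under neutrality, the plans chosen in equilibrium are as follows.*

| Ad rate | Business model |
|---|---|
| $\rho\le2-1/\theta$ | One paid ad-free plan |
| $2-1/\theta<\rho<1$ | A paid ad-free plan and a cheaper paid plan with ads |
| $1<\rho<1/\theta$ | A free plan with ads and a paid plan with fewer ads |
| $\rho\ge1/\theta$ | One free plan with ads |

*For every price list there is an equilibrium whose ad loads are weakly lower than under neutrality if $\rho<1$, and weakly higher if $1<\rho\le1/\theta$.*

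**Interpretation:** When $\rho<1$, ads destroy surplus and serve only to keep primary users off the cheap plan. Differences in speed can do that job instead. When $\rho>1$, the basic plan is free, and its users pay for speed by watching ads.

**Takeaway:** The subscription, hybrid and ad-based models described in [1] all arise in equilibrium. Prioritization can raise or lower advertising.

*3) CPs' profits.*

**Corollary 3.** *In the setting of Corollary 2, introducing a price list weakly raises CP profits if $\rho<1$, and leaves them unchanged if $1\le\rho\le1/\theta$. If $\rho>1/\theta$, total CP profit falls by*
$$\min\{\gamma\theta(\theta\rho-1),\ \theta\sigma(\rho)-\sigma(\theta\rho)\}\ \ge\ 0.$$

**Interpretation:** In [1], a CP with ad revenue loses when a neighbor is prioritized. Once all CPs can buy lanes and adjust their menus, a loss remains only in markets whose neutral equilibrium has no paid plan.

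**Takeaway:** In this setting, if $\rho\le1/\theta$, no user and no CP loses.

*4) Per-plan versus all-or-nothing contracts.* Suppose instead that the ISP sells one lane $\bar q$ at a price $\bar\pi$ per subscriber. When a CP chooses his menu, he must buy the lane for all of his plans or for none.

**Proposition 1.** *Let Assumption 1 hold, with $K=2$, $\theta_2=\theta$, $(\delta_1,\delta_2)=(1,0)$ and constant ad revenue $r\equiv\rho$. Suppose $0<\bar q\le t$, $\bar\pi>\bar q$ and $\rho\ge\gamma(1-\theta)+Mt\bar\pi/\bar q$. Under the all-or-nothing contract, there is an equilibrium in which every user loses $2\bar\pi-(1+\theta)\bar q>0$ relative to neutrality.*

**Interpretation:** A lower fee can win a subscription, but it does not change how a user orders the CPs it subscribes to. Each CP therefore buys an overpriced lane to defend his primary users. He must also buy it for his marginal subscribers, so the full price enters his fee.

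**Takeaway:** A ban on throttling does not by itself protect users.

## V. Discussion

### A. Policy and Practical Implications

*a) A sufficient rule.* In our model, users are protected if the ISP keeps the default lane intact, offers all CPs the same convex price list, and lets them buy from it plan by plan. A regulator can check these conditions without knowing tastes, ad rates or costs. No cap on the price of the lanes is needed.

*b) The access fee.* The gain (8) is the same for all users. If the ISP always sets the highest access fee that keeps every user connected, she captures exactly this gain, and still no user loses.

*c) Investment.* Theorem 2 does not say that investment is efficient. In the setting of Corollary 2 with $\rho>1$, CPs buy speed as if users valued it $\rho$ times as much as they do.

### B. Model Extensions and Future Directions

We prove existence only for uniform tastes, and we do not analyze asymmetric or mixed equilibria. Our CPs are ex ante identical, so the results do not compare large CPs with small ones. All users hold the same number of subscriptions, which excludes the effect on variety found in [1]. Extending Theorem 2 in these directions, or to competing ISPs, remains open.

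## VI. Numerical Illustration

The table evaluates the formulas of Appendix F for $\theta=1/2$, $\gamma=1$ and $\pi(q)=q^2/2$ on $[0,3]$. Plans are written $(S,A,q)$.

| $\rho$ | Regime | Primary plan | Secondary plan | Gain per user | Total CP profit |
|---|---|---|---|---|---|
| 0.5 | neutral | (1.25, 0, 0) | (0.92, 0.33, 0) | | 2.25 |
| 0.5 | prioritized | (1.77, 0, 1) | (1.04, 0, 0.27) | 0.66 | 2.27 |
| 1.5 | neutral | (0.13, 1.42, 0) | (0, 1.67, 0) | | 3.50 |
| 1.5 | prioritized | (0.41, 1.98, 1.5) | (0, 2.04, 0.75) | 0.84 | 3.50 |
| 3 | neutral | (0, 1.5, 0) | (0, 1.5, 0) | | 6.75 |
| 3 | prioritized | (0.35, 2.88, 3) | (0, 2.08, 1.5) | 1.73 | 6.50 |

In the last market, prioritization creates a paid tier and raises both ad loads, yet every user gains. Higher fees and more ads are therefore not in themselves evidence of harm to users.

## VII. Conclusion

We analyzed paid prioritization when identical CPs compete in menus for users who each hold $K$ ranked subscriptions. With uniform tastes, a symmetric equilibrium exists, and its payoffs to users and CPs are unique. If lanes are sold plan by plan from a common convex list, with the default lane and access fee unchanged, no user loses in this equilibrium. The guarantee can fail when lanes are sold on all-or-nothing terms.

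## References

[1] P. Naghizadeh, C. Joe-Wong, M. Chiang, "Paid prioritization with content competition," arXiv:2007.14574, 2020.

[2] J. P. Choi, B.-C. Kim, "Net neutrality and investment incentives," *RAND J. Econ.*, 2010.

[3] H. K. Cheng, S. Bandyopadhyay, H. Guo, "The debate on net neutrality: A policy perspective," *Inf. Syst. Res.*, 2011.

[4] J. P. Choi, D.-S. Jeon, B.-C. Kim, "Net neutrality, business models, and Internet interconnection," *AEJ: Microeconomics*, 2015.

[5] J. S. Gans, "Weak versus strong net neutrality," *J. Regul. Econ.*, 2015.

[6] B. Edelman, J. Wright, "Price coherence and excessive intermediation," *Q. J. Econ.*, 2015.

[7] B. van Schewick, "Network neutrality and quality of service," *Stanford Law Rev.*, 2015.

[8] S. P. Anderson, Ø. Foros, H. J. Kind, "Product functionality, competition, and multipurchasing," *Int. Econ. Rev.*, 2017.

[9] J. M. Perloff, S. C. Salop, "Equilibrium with product differentiation," *Rev. Econ. Stud.*, 1985.

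[10] S. Sato, "Freemium as optimal menu pricing," *Int. J. Ind. Organ.*, 2019.

[11] S. Ichihashi, D.-S. Jeon, B.-C. Kim, "Mechanism design for ad-supported platforms," arXiv:2609.12870, 2026.

[12] Y. Ji, F. Xu, T. Feng, "Monetizing intelligence: Advertising and subscription design on LLM platforms," arXiv:2610.32945, 2026.

[13] Y. Zennyo, "Freemium competition among ad-sponsored platforms," *Inf. Econ. Policy*, 2020.

[14] L. DeValve, S. Pekeč, "Optimal price/advertising menus for two-sided media platforms," *Oper. Res.*, 2022.

[15] W. Amaldoss, J. Du, W. Shin, "Media platforms' content provision strategies and sources of profits," *Marketing Sci.*, 2021.

[16] M.-L. Allain, M. Bourreau, P.-F. Darlas, "Digital business models and quality investment," CREST Working Paper 2025-16.

[17] M. Armstrong, J. Vickers, "Competitive price discrimination," *RAND J. Econ.*, 2001.

[18] J.-C. Rochet, L. A. Stole, "Nonlinear pricing with random participation," *Rev. Econ. Stud.*, 2002.

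[19] M. Armstrong, J. Vickers, "Competitive non-linear pricing and bundling," *Rev. Econ. Stud.*, 2010.

[20] B. Biais, D. Martimort, J.-C. Rochet, "Competing mechanisms in a common value environment," *Econometrica*, 2000.

[21] G. Calzolari, V. Denicolò, "Competition with exclusive contracts and market-share discounts," *Amer. Econ. Rev.*, 2013.

[22] K. Back, S. Baruch, "Strategic liquidity provision in limit order markets," *Econometrica*, 2013.

[23] R. Wilson, *Nonlinear Pricing*, Oxford Univ. Press, 1993.

[24] M. Mussa, S. Rosen, "Monopoly and product quality," *J. Econ. Theory*, 1978.

[25] T. Robertson, F. T. Wright, R. L. Dykstra, *Order Restricted Statistical Inference*, Wiley, 1988.

[26] D. M. Topkis, *Supermodularity and Complementarity*, Princeton Univ. Press, 1998.

[27] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.

## Appendix

We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. On $\mathbb R^K$ we use the inner product $\langle u,v\rangle=\sum_kw_ku_kv_k$ and its norm $|\cdot|$.

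### A. Menus and users' choices

**Lemma 1.** *The vector $z$ of any menu lies in $Z$, and the margin at rank $k$ is at most $P_k(z)$. Conversely, for each $z\in Z$ some menu of at most $K$ plans has marginal prices $m$ and margins at least $P_k(z)$.*

*Proof.* For $k<K$, optimality of the chosen plans gives $T_{k+1}\le T_k-w_k\alpha_k$ and $T_k\le T_{k+1}+w_k\alpha_{k+1}$. Hence $\alpha_k\le m_k\le\alpha_{k+1}$. Nonnegativity of fees gives $\alpha_K\le m_K$. The margin is at most $T_k-\theta_k\alpha_k+B_k(\alpha_k)=P_k(z)$.

Conversely, put $T_k=\sum_{l\ge k}w_lm_l$. Let plan $k$ have a lane $q_k$ attaining $B_k(\alpha_k)$, the ad load $\alpha_k+q_k$, and the fee $S_k=T_k-\theta_k\alpha_k$, which is nonnegative by (3). The quantity $S_k+\theta_i\alpha_k-T_i$ equals $\sum_{l=k}^{i-1}w_l(m_l-\alpha_k)$ for $i\ge k$, and $\sum_{l=i}^{k-1}w_l(\alpha_k-m_l)$ for $i<k$. Both sums are nonnegative, so plan $i$ is optimal at rank $i$. ∎

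Suppose that all rivals of $CP_j$ have marginal prices $m$, and that he has marginal prices $m'$. Put $y=(m'-m)/t$. Let $X_1\le\dots\le X_K$ be the $K$ smallest of a user's distances to the $M-1$ rivals.

Let $\bar Q$ be the projection of $X-y$ onto the cone $\{0\le Q_1\le\dots\le Q_K\}$, and set $X_0=\bar Q_0=y_0=0$. The max-min formula for isotonic regression [25] states that
$$\bar Q_k=\Big(\max_{1\le i\le k}\ \min_{k\le l\le K}\ \frac{\sum_{n=i}^lw_n(X_n-y_n)}{\sum_{n=i}^lw_n}\Big)^+. \tag{9}$$
The optimality conditions of the projection give multipliers $\Lambda_k\ge0$, with $\Lambda_{K+1}=0$, such that $R=\bar Q-(X-y)$ satisfies
$$w_kR_k=\Lambda_k-\Lambda_{k+1},\qquad\Lambda_k(\bar Q_k-\bar Q_{k-1})=0. \tag{10}$$

**Lemma 2.** *Almost surely, the user ranks $CP_j$ at $k$ or better if and only if $x_j<\bar Q_k$.*

*Proof.* Rivals fill the remaining ranks in order of distance. Treat rank $K+1$ as not subscribing. Moving $CP_j$ from rank $l+1$ to rank $l$ swaps him with the $l$-th nearest rival and changes utility by $tw_l(X_l-y_l-x_j)$. His rank $k$ therefore maximizes
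$$\sum_{l\ge k}w_l(X_l-y_l-x_j)=\sum_{l\ge k}w_l(\bar Q_l-x_j)-\Lambda_k.$$
Almost surely, $x_j$ is positive and differs from every $\bar Q_l$. The sum on the right is then uniquely maximized at the first $k$ with $\bar Q_k>x_j$, or at $K+1$ if there is none. At that index $\Lambda_k=0$ by (10), and elsewhere $\Lambda_k\ge0$. ∎

### B. A necessary condition and a monotonicity property

Let $\gamma_k=t/(M\,\mathbb Ef(X_k))$, which is positive and finite. Under Assumption 1, $\gamma_k=\gamma$. Define
$$L(z';z)=\sum_k\Big(kw_k-\frac{I_k(z)}{\gamma_k}\Big)m'_k-\sum_kc_k(\alpha'_k). \tag{11}$$

**Lemma 3.** *If $z$ is the vector of an equilibrium, then the margins equal $P_k(z)$, and $z$ maximizes $L(\cdot\,;z)$ over $Z$. In particular, $\alpha_k$ minimizes $c_k$ on $[m_{k-1},m_k]$.*

*Proof.* A CP holds each rank for a mass $1/M$ of users. If some margin were below $P_k(z)$, the menu constructed in Lemma 1 would earn more.

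Let $\|y\|=\max_k|y_k|$. By (9), the events $\{x_j<\bar Q_k\}$ and $\{x_j<X_k-y_k\}$ can differ only if $|x_j-X_k|\le\|y\|$ and two rivals' distances lie within $2\|y\|$ of each other. This has probability $O(\|y\|^2)$. Since $f$ is bounded, $x_j-X_k$ has a continuous density, whose value at zero is $\mathbb Ef(X_k)$. Hence the mass of users ranking $CP_j$ at $k$ or better is
$$k/M-y_k\,\mathbb Ef(X_k)+o(\|y\|).$$

Take $z'\in Z$ and deviate to the menu of $z+\varepsilon(z'-z)$. Each $P_k$ is concave, and $\sum_kP_k(z)=\sum_kkw_km_k-\sum_kc_k(\alpha_k)$. The deviation therefore gains at least
$$\frac\varepsilon M\,[L(z';z)-L(z;z)]+o(\varepsilon).$$
Letting $\varepsilon\downarrow0$ proves the claim. ∎

**Lemma 4.** *Let $\pi^1$ be flatter than $\pi^0$, and let $\Delta\ge0$. On $[-\bar q^0,\infty)$, the function*
$$G^\Delta_k(\alpha)=B^1_k(\alpha+\Delta)-B^0_k(\alpha)$$
*is nonnegative and is nonincreasing in both $\alpha$ and $k$.*

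*Proof.* Extend both lists by zero to negative $q$. Since $r$ is nondecreasing, the maximum in (4) can then be taken over all $q\in[-\alpha,\bar q]$. Put $\tilde\pi(q)=\pi^1(q-\Delta)$. Then $B^1_k(\alpha+\Delta)$ is the maximum of $\delta_kr(\alpha+q)-\tilde\pi(q)$ over $q\in[-\alpha,\bar q^1+\Delta]$. By flatness and convexity, $\pi^0-\tilde\pi$ is nonnegative and nondecreasing on $(-\infty,\bar q^0]$. This gives $G_k^\Delta\ge0$.

Let $\alpha\le\alpha'$ and $k\le l$. We must show that
$$B^1_k(\alpha+\Delta)+B^0_l(\alpha')\ \ge\ B^0_k(\alpha)+B^1_l(\alpha'+\Delta).$$
Let $q$ and $q'$ attain the two terms on the right. If $q'\ge q$, use $q'$ and $q$, in that order, on the left. The left side exceeds the right by at least
$$\delta_k[r(\alpha+q')-r(\alpha+q)]-\delta_l[r(\alpha'+q')-r(\alpha'+q)]\ge0.$$
If $q'<q$, use $q$ and $q'$. The excess is then at least $(\pi^0-\tilde\pi)(q)-(\pi^0-\tilde\pi)(q')\ge0$. ∎

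### C. Three inequalities for demand

In this subsection Assumption 1 holds. Define
$$Q_k=\min(\bar Q_k,1),\qquad D_k=Q_k-Q_{k-1},\qquad\xi_k=X_k-Q_k,\qquad e_k=X_k-X_{k-1}.$$
By Lemma 2, the deviator has a mass $\mathbb ED_k$ of users at rank $k$. Note that $\xi_0=0$, $\mathbb EX_k=k/M$ and $\xi_k-\xi_{k-1}=e_k-D_k$.

If $D_k>0$, then $\Lambda_k=0$ and $Q_{k-1}=\bar Q_{k-1}$. So (10) gives
$$D_k>0\ \Longrightarrow\ \xi_k\ge y_k\ \text{ and }\ \xi_{k-1}\le y_{k-1}. \tag{12}$$

**Lemma 5.** *Let $s$ have density $(M-1)(1-s)^{M-2}$ on $[0,1]$. Let $\varphi$ and $\psi$ be continuous functions such that:*

- *$\varphi$ is nondecreasing and 1-Lipschitz, and $\psi-\varphi$ is nondecreasing;*
- *$\psi(s)\le s$, and $\varphi(s)\ge0$ whenever $\psi(s)<s$.*

*Then $\mathbb E[\varphi\,(\psi-1/M)-\psi^2/2]\le0$.*

*Proof.* For Lipschitz $g$, integration by parts gives
$$\mathbb Eg=g(0)+\frac{\mathbb E[(1-s)g']}{M-1},\qquad\mathbb E[(s-\tfrac1M)g]=\frac{\mathbb E[s(1-s)g']}{M}. \tag{13}$$
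If $\varphi(0)>0$, subtract $\varphi(0)$ from $\varphi$. This preserves the hypotheses and does not decrease the expectation, because $\mathbb E\psi\le1/M$. So assume $\varphi(0)\le0$.

Let $s_0=\sup\{s:\varphi(s)<0\}$, with $s_0=0$ if this set is empty. For $s<s_0$ we have $\psi(s)=s$. For $s>s_0$ we have $(\psi-\varphi)^2\ge s_0^2$. This is trivial if $s_0=0$, and otherwise it follows from $\varphi(s_0)=0$ and $\psi(s_0)=s_0$. Since $\varphi\psi-\psi^2/2=\varphi^2/2-(\psi-\varphi)^2/2$, almost surely
$$\varphi\,(\psi-\tfrac1M)-\tfrac12\psi^2\le\Big[\tfrac12(\varphi^+)^2-\tfrac1M\varphi^+\Big]+\Big[(s-\tfrac1M)\min(\varphi,0)-\tfrac12\min(s,s_0)^2\Big].$$
By (13) and Chebyshev's inequality for oppositely monotone functions,
$$\tfrac12\mathbb E(\varphi^+)^2\le\frac{\mathbb E[(1-s)\varphi^+]}{M-1}\le\frac{\mathbb E\varphi^+}M.$$
So the first bracket has nonpositive mean. By (13), the second has mean at most
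$$\Big(\frac1M-\frac1{M-1}\Big)\,\mathbb E[s(1-s)\mathbf 1\{s<s_0\}]\le0.\qquad∎$$

**Lemma 6.** *For every $y\in\mathbb R^K$,*
$$\sum_kw_k\,\mathbb E\big[y_kQ_k-\tfrac kM\xi_k\big]\le-\tfrac12\sum_kw_k\,\mathbb E\xi_k^2, \tag{14}$$
$$\mathbb E\big[y_kD_k-\tfrac1M\xi_k\big]\le-\tfrac12\,\mathbb E[\xi_k^2-\xi_{k-1}^2]\qquad(1\le k\le K), \tag{15}$$
$$\mathbb E\big[\tfrac1M\xi_{k-1}-y_{k-1}D_k\big]\le\tfrac12\,\mathbb E[\xi_k^2-\xi_{k-1}^2]\qquad(2\le k\le K). \tag{16}$$

*Proof of (15) and (16).* The $M$ spacings that the rivals' distances cut from $[0,1]$ are uniformly distributed on the simplex. Hence $s=e_k$ has the density in Lemma 5, and it is independent of the other spacings divided by $1-s$. Condition on these normalized spacings. Then
$$X_l=(1-s)\hat X_l\quad(l<k),\qquad X_l=s+(1-s)\hat X_l\quad(l\ge k),$$
where $\hat X$ is a fixed nondecreasing vector in $[0,1]$ with $\hat X_{k-1}=\hat X_k=:u$.

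As a function of $s$, every $X_l$ has slope in $[-u,1-u]$. The two extremes are attained by $X_{k-1}$ and $X_k$. By (9), each $Q_l$ is built from the $X$'s and constants by translations, weighted averages, maxima and minima. Its slopes therefore also lie in $[-u,1-u]$. It follows that $\xi_k$ and $-\xi_{k-1}$ are nondecreasing and 1-Lipschitz in $s$.

Put $\psi=\xi_k-\xi_{k-1}=s-D_k$. By (12), Lemma 5 applies both to $\varphi=\xi_k-y_k$ and to $\varphi=y_{k-1}-\xi_{k-1}$. Since $\mathbb Es=1/M$, the quantity $\mathbb E[\varphi(\psi-1/M)-\psi^2/2]$ is the left side minus the right side of (15) in the first case, and of (16) in the second.

*Proof of (14).* Regard $\Phi=\frac12|R|^2$ as a function of $e=(e_1,\dots,e_K)$. By quadratic programming duality,
$$\Phi(e)=\max_{\Lambda\ge0}\ \sum_k\Lambda_k(y_k-y_{k-1}-e_k)-\sum_k\frac{(\Lambda_k-\Lambda_{k+1})^2}{2w_k}.$$
The objective is strictly concave. Its unique maximizer is the vector in (10), and $\partial\Phi/\partial e_k=-\Lambda_k$. The objective is also supermodular in $\Lambda$ and has decreasing differences in $(\Lambda,e)$. By Topkis's theorem [26], every $\Lambda_k$ is nonincreasing in every $e_l$.

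Move from $0$ to $e$ one coordinate at a time. This monotonicity gives
$$\Phi(0)-\Phi(e)\ \ge\ \sum_k\int_0^{e_k}\Lambda_k(s,e_{-k})\,ds.$$
The density of $e$ is proportional to $(1-X_K)^{M-1-K}$. Given $e_{-k}$, the ratio of the survival function of $e_k$ to its density is therefore $(1-X_K)/(M-K)$. Hence
$$\mathbb E\int_0^{e_k}\Lambda_k(s,e_{-k})\,ds=\frac{\mathbb E[(1-X_K)\Lambda_k]}{M-K}\ \ge\ \frac{\mathbb E\Lambda_k}M.$$
For the last step, condition on $e/X_K$, which is independent of $X_K$. Both factors are nonincreasing in $X_K$, so Chebyshev's inequality applies, and $\mathbb E(1-X_K)=(M-K)/M$.

Put $\mu_k=k/M$. By (10), $\langle\mu,R\rangle=\sum_k\Lambda_k/M$. We have thus shown
$$\mathbb E[\langle\mu,R\rangle+\Phi(e)]\le\Phi(0). \tag{17}$$

Define $H(v)=\langle y,v\rangle-\langle\mu,X-v\rangle+\frac12|X-v|^2$. Inequality (14) says that $\mathbb EH(Q)\le0$. Substituting $\bar Q=X-y+R$ gives
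$$H(\bar Q)=\langle y,X-\mu\rangle-\tfrac12|y|^2+\langle\mu,R\rangle+\Phi(e).$$
Let $Q^\circ$ be the projection of $-y$ onto the cone. A projection onto a convex cone is orthogonal to its residual, so $\frac12|y|^2=\frac12|Q^\circ|^2+\Phi(0)$. With (17), this gives
$$\mathbb EH(\bar Q)\le-\tfrac12|Q^\circ|^2.$$

It remains to pass from $\bar Q$ to $Q$. Let $h=\bar Q-Q=(\bar Q-1)^+$. Since $X_k\le1$, formula (9) gives $0\le h\le Q^\circ$. By (10), $\langle R,h\rangle=\sum_k\Lambda_k(h_k-h_{k-1})=0$. Therefore
$$H(Q)-H(\bar Q)=-\langle\mu,h\rangle-\langle R,h\rangle+\tfrac12|h|^2\le\tfrac12|Q^\circ|^2.$$
Adding the last two displays proves (14). ∎

### D. Proof of Theorem 1

The constraints defining $Z$ are affine, and $Z$ meets the interior of the domain of $L(\cdot\,;z)$. By the Kuhn–Tucker theorem [27, Theorems 28.2 and 28.3], $z$ maximizes $L(\cdot\,;z)$ over $Z$ if and only if (6) and (7) hold for some multipliers. Lemma 3 then gives the "only if" in part 2.

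*The system has a solution.* For $N>1$, Kakutani's theorem gives a point $z$ that maximizes $L(\cdot\,;z)$ over the compact convex set $Z\cap\{m_K\le N\}$. Suppose $m_K=N$, and let $l$ be the first index with $m_l>1$.

Lowering all coordinates that exceed $1$ by the same small amount is feasible, so it cannot raise $L$. Above $1$, the slope of $B_k$ is at most $B_k(1)-B_k(0)$. Hence
$$P_l=\sum_{k\ge l}I_k\le\gamma\sum_k\big(kw_k+B_k(1)-B_k(0)\big).$$
On the other hand, $\alpha_l$ minimizes $c_l$ on $[m_{l-1},m_l]$, and this interval contains $1$. So $P_l\ge\theta_KN-c_l(1)$, which is a contradiction for large $N$. Thus $m_K<N$ for large $N$, and by concavity $z$ maximizes $L(\cdot\,;z)$ over all of $Z$.

*Ordering the multipliers.* Take any solution of (6) and (7). Put $\kappa_k=a_k-b_k$ and $\nu_k=\theta_k-\kappa_k$. Then $\nu_k$ is a supergradient of $B_k$ at $\alpha_k$, so $\nu_k\ge0$. We claim that the multipliers can be chosen so that
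$$\nu_1\ge\dots\ge\nu_K\ge\nu_{K+1}:=0. \tag{18}$$
By Lemma 4 with $\pi^1=\pi^0$, the increment of $B_k$ over any interval is at least that of $B_{k+1}$. If $\alpha_k<\alpha_{k+1}$, comparing the two chords over $[\alpha_k,\alpha_{k+1}]$ gives $\nu_k\ge\nu_{k+1}$.

Suppose instead that $\alpha_k=m_k=\alpha_{k+1}$ and $\nu_k<\nu_{k+1}$. At this point, each endpoint of the superdifferential of $B_k$ is at least the corresponding endpoint for $B_{k+1}$. Both numbers are therefore supergradients of both functions. Adding $\nu_{k+1}-\nu_k$ to $b_k$ and to $a_{k+1}$ swaps them and preserves (6) and (7). Finitely many swaps give (18).

*No deviation is profitable.* Let every CP offer the menu that Lemma 1 constructs from $z$. Each earns at least $\sum_kP_k/M$, where $P_k=P_k(z)$. Let one CP deviate to a menu with vector $z'$, and put $y=(m'-m)/t$.

If $\kappa_k>0$, then $\alpha_k=m_{k-1}$, so $\alpha'_k-\alpha_k\ge ty_{k-1}$. If $\kappa_k<0$, then $\alpha_k=m_k$, so $\alpha'_k-\alpha_k\le ty_k$. By Lemma 1 and the subgradient inequality for $c_k$, the deviator's margin at rank $k$ is at most
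$$P_k+t\Big(\sum_{l\ge k}w_ly_l+\kappa_k^-y_k-\kappa_k^+y_{k-1}\Big).$$
Multiply by $\mathbb ED_k$ and sum over $k$. Summation by parts gives
$$\sum_kP_k\,\mathbb ED_k=\sum_kI_k\,\mathbb EQ_k=\frac1M\sum_kP_k-\sum_kI_k\,\mathbb E\xi_k.$$
Substitute (7) for $I_k$. Write $a_k=\kappa_k^++\eta_k$ and $b_k=\kappa_k^-+\eta_k$, where $\eta_k=\min(a_k,b_k)$. The gain from deviating, divided by $t$, is at most
$$\sum_kw_k\mathbb E\big[y_kQ_k-\tfrac kM\xi_k\big]+\sum_k\kappa_k^-\,\mathbb E\big[y_kD_k-\tfrac1M\xi_k\big]+\sum_k\kappa_k^+\,\mathbb E\big[\tfrac1M\xi_{k-1}-y_{k-1}D_k\big]-\sum_k\frac{\eta_k}M\mathbb E[\xi_k-\xi_{k-1}].$$

The last sum is nonnegative. Indeed, if $\eta_k>0$, then $k\ge2$ and $m_{k-1}=m_k$, so $y_k\ge y_{k-1}$. When $D_k>0$, (12) then gives $\xi_k\ge\xi_{k-1}$. When $D_k=0$, we have $\xi_k-\xi_{k-1}=e_k\ge0$.

Apply Lemma 6 to the first three sums, noting that $\kappa_1^+=0$. The whole expression is at most
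$$-\tfrac12\sum_kw_k\,\mathbb E\xi_k^2+\tfrac12\sum_k\kappa_k\,\mathbb E[\xi_k^2-\xi_{k-1}^2]=-\tfrac12\sum_k(\nu_k-\nu_{k+1})\,\mathbb E\xi_k^2.$$
This is nonpositive by (18), which proves parts 1 and 2.

*Uniqueness.* Theorem 2 with $\pi^1=\pi^0$ shows that $m$ is unique. (Its proof below does not use Theorem 1.) The vector $m$ determines users' utilities, and by Lemma 3 it determines the margins. ∎

### E. Proof of Theorem 2

Let $z^0$ and $z^1$ be the vectors of the two equilibria, and let $I^0_k$ and $I^1_k$ be the corresponding increments (5). Suppose that
$$\Delta:=\max_{1\le k\le K}(m^1_k-m^0_k)>0,$$
and let $J$ be the set of indices attaining the maximum. We derive two incompatible inequalities.

*First, $\sum_{k\in J}(I^1_k-I^0_k)/\gamma_k\le0$.* Let $\chi$ be the indicator vector of those of the $2K$ coordinates at which $z^1-z^0\ge\Delta$. The $m$-coordinates it marks are exactly those in $J$.

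Consider two consecutive coordinates in (3). If only the later one is marked, the inequality between them is strict in $z^1$. If only the earlier one is marked, it is strict in $z^0$. Together with $\bar q^1\ge\bar q^0$, this shows that $z^1-\varepsilon\chi$ and $z^0+\varepsilon\chi$ are feasible for their respective lists when $\varepsilon\in(0,\Delta]$ is small.

Apply Lemma 3 to both points and add the inequalities:
$$\varepsilon\sum_{k\in J}\frac{I^0_k-I^1_k}{\gamma_k}\ \ge\sum_{k:\ \alpha_k\text{ marked}}\big[G_k^{\Delta_k}(\alpha^0_k)-G_k^{\Delta_k}(\alpha^0_k+\varepsilon)\big],$$
where $\Delta_k=\alpha^1_k-\alpha^0_k-\varepsilon\ge0$. The right side is nonnegative by Lemma 4.

*Second, $I^1_k\ge I^0_k$ for all $k\in J$, strictly for some $k$.* Let $\{i,\dots,l\}\subseteq J$. Let $\Delta'\in[0,\Delta]$ satisfy $m^1_{i-1}\le m^0_{i-1}+\Delta'$, which is automatic if $i=1$. If $l<K$, require also $m^1_{l+1}\le m^0_{l+1}+\Delta'$.

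Put $\alpha=\alpha^0_i$ and $\alpha'=\alpha^1_{l+1}-\Delta'$. Then
$$\alpha+\Delta'\in[m^1_{i-1},m^1_i],\qquad\alpha'\in[m^0_l,m^0_{l+1}],\qquad\alpha\le\alpha'.$$
By the last statement of Lemma 3,
$$c^1_i(\alpha^1_i)\le c^1_i(\alpha+\Delta')=c^0_i(\alpha^0_i)+\theta_i\Delta'-G_i^{\Delta'}(\alpha),$$
$$c^0_{l+1}(\alpha^0_{l+1})\le c^0_{l+1}(\alpha')=c^1_{l+1}(\alpha^1_{l+1})-\theta_{l+1}\Delta'+G_{l+1}^{\Delta'}(\alpha').$$
If $l=K$, omit $\alpha'$ and read all terms with index $l+1$ as zero.

Since $\sum_{k=i}^lI_k=\sum_{k=i}^lw_km_k-c_i(\alpha_i)+c_{l+1}(\alpha_{l+1})$, Lemma 4 gives
$$\sum_{k=i}^l(I^1_k-I^0_k)\ \ge\ (\theta_i-\theta_{l+1})(\Delta-\Delta')+G_i^{\Delta'}(\alpha)-G_{l+1}^{\Delta'}(\alpha')\ \ge\ (\theta_i-\theta_{l+1})(\Delta-\Delta').$$
Taking $i=l$ and $\Delta'=\Delta$ gives $I^1_k\ge I^0_k$ on $J$. If $\{i,\dots,l\}$ is a maximal run of consecutive indices in $J$, some $\Delta'<\Delta$ is admissible, and the sum is strictly positive.

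The two steps contradict each other, so $m^1\le m^0$. In either equilibrium, a user takes its $K$ nearest CPs in order of distance and bears the total cost $\sum_kT_k=\sum_kkw_km_k$. This gives (8). ∎

### F. Proofs of Corollaries 1–3

In each case we exhibit a solution of (6) and (7) and apply Theorem 1. For $\nu\ge\theta_k\rho$,
$$B_k(\alpha)\le\nu\alpha+\sigma(\nu). \tag{19}$$
Equality holds at $\alpha=A-q$ if $q$ attains $\sigma(\nu)$, $A\ge0$ and $(\nu-\theta_k\rho)A=0$. In that case $\theta_k-\nu\in\partial c_k(\alpha)$. Total CP profit is $\sum_kP_k=\sum_kkI_k$.

*Case $\rho=1$, any $K$.* Take $a=b=0$ and
$$\alpha_k=(k-1)\gamma-q_k,\qquad m_k=k\gamma-\frac{\sigma(\theta_k)-\sigma(\theta_{k+1})}{w_k}.$$
The last quotient is at most $q_k$, and it is at least $q_{k+1}$ when $k<K$. So (3) holds. By (19) with $\nu=\theta_k$, we have $c_k(\alpha_k)=-\sigma(\theta_k)$ and $0\in\partial c_k(\alpha_k)$. Thus $I_k=\gamma kw_k$, which is (7) and does not depend on the list.

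Relative to neutrality, $T_k$ falls by $\sigma(\theta_k)$. The fee $T_k-\theta_k\alpha_k$ rises by $\theta_kq_k-\sigma(\theta_k)=\pi(q_k)$. This proves Corollary 1.

*Case $\rho<1$, $K=2$.* Let $q_1$ attain $\sigma(1)$. The pairs $(\nu,q_2)$ with $\nu\in[\theta\rho,\theta]$ and $q_2$ attaining $\sigma(\nu)$ form a connected set. On it, define the continuous function
$$h=\gamma(1-2\theta+\nu)-[\sigma(1)-q_2+\pi(q_2)].$$
The bracket is nonnegative, and it vanishes under neutrality. By the intermediate value theorem, we can choose a pair for which $h=0$, or $h>0$ and $\nu=\theta\rho$, or $h<0$ and $\nu=\theta$.

Set $b=0$, $a_2=\theta-\nu$, $A_1=0$ and
$$A_2=\frac{h^+}{1-\theta\rho},\qquad\alpha_k=A_k-q_k,\qquad m_1=\alpha_2-\frac{h^-}{1-\theta},\qquad m_2=2\gamma+\frac{c_2(\alpha_2)}\theta.$$
Apply (19) with slope $1$ at rank 1 and slope $\nu$ at rank 2. This gives (6), together with $I_1=\gamma(1-2\theta+\nu)$ and $I_2=2\gamma\theta$, which is (7).

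We now check (3). Clearly $m_1\le\alpha_2$. If $h\ge0$, then $m_1\ge-q_2\ge-q_1$. If $h<0$, then
$$m_1=\gamma-\frac{\sigma(1)-\sigma(\theta)}{1-\theta}\ge-q_1.$$
Finally, $A_2\le\gamma$, so the secondary fee $\theta(m_2-\alpha_2)=2\gamma\theta-\theta\rho A_2+\pi(q_2)$ is positive.

We have $A_2\le\gamma(1-2\theta+\theta\rho)^+/(1-\theta\rho)$, with equality under neutrality. This gives the first two rows of Corollary 2 and the comparison of ad loads.

Total profit is $\gamma(1+3\theta-a_2)$. If $a_2>0$, then $h\ge0$, which forces $a_2\le1-\theta$. Hence $a_2\le\min\{\theta(1-\rho),1-\theta\}$, with equality under neutrality. Profit is therefore weakly higher than under neutrality.

*Case $\rho>1$, $K=2$.* Put $\sigma_k=\sigma(\theta_k\rho)$, attained by $q_k$, so that $q_1\ge q_2$. Define $\eta$ by
$$\gamma\eta=\big[\gamma\theta(\theta\rho-1)-(\theta\sigma_1-\sigma_2)\big]^+. \tag{20}$$
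Here $\theta\sigma_1\ge\sigma_2$, because $\sigma$ is convex and $\sigma(0)=0$.

Take $\alpha_k=m_k$, $b_1=\rho-1$, $a_2=\eta$ and $b_2=\theta(\rho-1)+\eta$, where $m$ solves
$$(\rho-\theta)m_1-\theta(\rho-1)m_2+\sigma_1-\sigma_2=\gamma(\rho-\theta-\eta),$$
$$\theta\rho\,m_2+\sigma_2=\gamma(\theta+\theta\rho+\eta).$$
Subtracting $1-\theta$ times the second equation from $\theta$ times the first gives
$$\theta(\rho-\theta)(m_1-m_2)=\gamma\theta(\theta\rho-1)-(\theta\sigma_1-\sigma_2)-\gamma\eta.$$
So $m_1\le m_2$, with equality if $\eta>0$.

Next we check that the ad loads $A_k=m_k+q_k$ are positive. The second equation reads
$$\theta\rho A_2=\gamma(\theta+\theta\rho+\eta)+\pi(q_2). \tag{21}$$
If $\eta>0$, then $A_1\ge A_2>0$. If $\eta=0$, the first equation reads
$$(\rho-\theta)(A_1-\gamma)=\theta(\rho-1)A_2+[\pi(q_1)-\pi(q_2)-\theta(q_1-q_2)]. \tag{22}$$
The bracket is nonnegative by optimality of $q_2$, so $A_1>0$.

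Thus (19) is tight with $\nu=\theta_k\rho$. Condition (6) follows, and the two equations for $m$ are (7).

The fees are $S_2=0$ and $S_1=\theta(m_2-m_1)$. Under neutrality, $m_1<m_2$ exactly when $\theta\rho<1$, which gives the last two rows of Corollary 2. For $\rho\ne1$ the neutral plans are unique, since $m$ is unique and each $c_k$ is strictly monotone.

If $\rho\le1/\theta$, then $\eta=0$ for every list, and (21) and (22) show that ad loads weakly rise. Total profit is $\gamma(\rho+\theta+2\theta\rho+\eta)$, so (20) completes the proof of Corollary 3. ∎

### G. Proof of Proposition 1

Put $\rho_0=\gamma(1-\theta)$. Under neutrality, for any $\rho\ge\rho_0$, the system (6)–(7) is solved by
$$\alpha_1=m_1=\alpha_2=0,\qquad m_2=2\gamma,\qquad b_1=(\rho-\rho_0)/\gamma,\qquad a_2=b_2=0.$$
So the single plan $(2\gamma\theta,0,0)$ is an equilibrium. These multipliers already satisfy (18). Since $b_2=0$, the verification in Appendix D does not use $\alpha'_2\le m'_2$. The plan is therefore a best response even among menus with negative fees.

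Under the all-or-nothing contract, let every CP offer $(2\gamma\theta+\bar\pi,0,\bar q)$. If a deviator buys the lane, each of his plans $(S,A,\bar q)$ has the demand and margin that $(S-\bar\pi,A,0)$ has in the neutral game. He cannot gain.

If he does not buy it, each of his plans $(S,A,0)$ has the demand of the neutral plan $(S-\bar\pi,A+\bar q,0)$, and a margin larger by $\bar\pi$. That neutral menu has $y_1\ge\bar q/t$. By (12),
$$\mathbb ED_1\le\mathbb E(X_1-\bar q/t)^+=\frac{(1-\bar q/t)^M}M\le\frac{1-\bar q/t}M.$$
Its gain in the neutral game is its gain at $\rho_0$, which is nonpositive, plus $(\rho-\rho_0)(\mathbb ED_1-1/M)$. By the assumption on $\rho$, this last term is at most $-\bar\pi$. The larger margin adds at most $\bar\pi$, since the deviator serves at most a unit mass of users. So this deviation is not profitable either.

Each user now pays $2\bar\pi$ more in fees and gains $(1+\theta)\bar q$ from speed. ∎
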